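# A Short Proof of Concentration for the Uniform Fourier Dependence Measure

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theoretical result of Daniušis, Juneja, Kuzma and Marcinkevičius on the uniform Fourier dependence measure (UFDM). That result consists of a list of structural properties and a concentration bound for the empirical estimator. We obtain the concentration bound by integrating one exponential moment over a ball of frequencies. The argument needs no net, bounded-differences inequality or bias calculation, and it improves the constants under the same assumptions. We also derive all the structural properties, with a common argument for invariance, monotonicity and decay under noise.

**Keywords:** statistical dependence; characteristic functions; uniform norm; concentration inequality; exponential moment

## 1. Introduction

Two random vectors are independent exactly when their joint characteristic function (CF) factorises. Daniušis et al. [1] quantify dependence by the largest error in this factorisation, which they call UFDM. Their main result has two parts: nine structural properties (Theorem 1, [1]) and a concentration inequality (Theorem 3, [1]). The second part requires most of the work.

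In this paper, we prove both parts without using any result of [1]. Section 2 describes earlier proofs and the ideas we borrow. Section 3 states the theorems, Section 4 concludes, and Appendix A gives the complete proofs. Our contributions are as follows:

- **Concentration.** We prove a slightly stronger form of the concentration inequality in two short steps.
- **Structural properties.** We deduce four of the nine properties from one identity. This also supplies a uniformity argument needed for the large-noise limit.

### 1.1. Characteristic Functions

Let $X\in\mathbb R^{d_X}$ and $Y\in\mathbb R^{d_Y}$ be random vectors, let $Z=(X,Y)\in\mathbb R^d$ with $d=d_X+d_Y$, and let $Z_j=(X_j,Y_j)$, $1\le j\le n$, be independent copies of $Z$. For $\gamma=(\alpha,\beta)\in\mathbb R^{d_X}\times\mathbb R^{d_Y}$, the CF and the empirical CF (ECF) of $Z$ are

$$\phi(\gamma)=\mathbb Ee^{i\gamma^TZ},\qquad \phi_n(\gamma)=\frac1n\sum_{j=1}^ne^{i\gamma^TZ_j}.$$

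The corresponding factorisation errors are

$$\Delta(\gamma)=\phi(\alpha,\beta)-\phi(\alpha,0)\phi(0,\beta),\qquad \Delta_n(\gamma)=\phi_n(\alpha,\beta)-\phi_n(\alpha,0)\phi_n(0,\beta).\tag{1}$$

We write $\Delta_{X,Y}$ when the pair must be specified, and $\phi_U$ for the CF of a random vector $U$. Vector norms are Euclidean, and $B_r=\{\gamma\in\mathbb R^d:\|\gamma\|<r\}$.

### 1.2. Hoeffding's Lemma

If a real random variable $\xi$ satisfies $|\xi|\le a$, then [2]

$$\mathbb Ee^{\xi-\mathbb E\xi}\le e^{a^2/2}.\tag{2}$$

Indeed, $K(s)=\log\mathbb Ee^{s(\xi-\mathbb E\xi)}$ has $K(0)=K'(0)=0$. Its second derivative is the variance of $\xi$ under an exponentially tilted law, so $K''\le a^2$ and $K(1)\le a^2/2$.

## 2. Previous Work

The difference in Equation (1) was used for independence testing by Csörgő [3] and underlies distance covariance [4]. Three lines of work bear on its uniform estimation.

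**Net arguments.** The only earlier proof of the UFDM concentration bound known to us is that of [1]. It shows that $\Delta$ and $\Delta_n$ are Lipschitz and covers $B_t$ by a net of controlled size. At each net point, it computes the bounded differences of $\Delta_n$, applies McDiarmid's inequality and corrects for the bias. It then takes a union bound and passes back to the ball. Similar net arguments were used for random Fourier features by Rahimi and Recht [5] and by Sutherland and Schneider [6]. From [1] we retain the Lipschitz constant and its control by a second moment.

**Chaining.** Sriperumbudur and Szabó [7] obtain optimal rates for the real part of the ECF of a symmetric law. Their proof combines McDiarmid's inequality, symmetrisation, Dudley's entropy bound and a covering estimate.

**Integration arguments.** Controlling a function uniformly through an integral is the idea of the Garsia–Rodemich–Rumsey lemma [8]. Integrating an exponential moment in place of a union bound is the basic step of PAC-Bayes theory (see [9]), and a volume ratio around an optimiser is used by Blum and Kalai [10]. We also use the standard device of linearising a squared norm with an auxiliary Gaussian vector, as in Hsu, Kakade and Zhang [11]. Our contribution is the application of these known devices to UFDM.

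### Motivation

Bounded differences and bias enter the proof in [1] because $\Delta_n$ is not a sample mean. However, its error is dominated by the errors of three sample means, each of which is unbiased. The net can also be avoided: a Lipschitz function that is large at one point is large on a ball, and an integral detects this.

## 3. Main Results

**Definition 1** ([1]). $\mathrm{UFDM}(X,Y)=\sup_{\gamma\in\mathbb R^d}|\Delta(\gamma)|$.

We number the properties as in Theorem 1 of [1], and write $\perp$ for independence.

**Theorem 1.** *The following statements hold.*

1. $0\le\mathrm{UFDM}(X,Y)\le1$.
2. $\mathrm{UFDM}(X,Y)=\mathrm{UFDM}(Y,X)$.
3. $\mathrm{UFDM}(X,Y)$ *vanishes exactly when* $X\perp Y$.
4. *If $(X,Y)$ is a centred Gaussian vector with covariance blocks $\Sigma_X,\Sigma_Y,\Sigma_{X,Y}$, then*
$$\mathrm{UFDM}(X,Y)=\sup_{\alpha,\beta}e^{-\frac12(\alpha^T\Sigma_X\alpha+\beta^T\Sigma_Y\beta)}\big|e^{-\alpha^T\Sigma_{X,Y}\beta}-1\big|.$$
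5. $\mathrm{UFDM}(AX+a,BY+b)=\mathrm{UFDM}(X,Y)$ *for invertible matrices $A,B$ and constant vectors $a,b$.*
6. $\mathrm{UFDM}(AX+a,BY+b)\le\mathrm{UFDM}(X,Y)$ *for arbitrary, possibly rectangular, matrices $A,B$.*
7. *If $\mathcal E\perp X$ has a density on $\mathbb R^{d_Y}$ and $f:\mathbb R^{d_X}\to\mathbb R^{d_Y}$ is measurable, then* $\mathrm{UFDM}(X,f(X)+\lambda\mathcal E)\to0$ *as $\lambda\to\infty$.*
8. $\mathrm{UFDM}(X,Y)\le\min\{1,\sqrt{2\,\mathrm{MI}(X,Y)}\}$, *where* $\mathrm{MI}(X,Y)=\mathrm{KL}(P_{X,Y}\,\|\,P_X\otimes P_Y)$ *is measured in nats.*
9. *If $\mathcal E\perp(X,Y)$, then* $\mathrm{UFDM}((X,\mathcal E),Y)=\mathrm{UFDM}(X,Y)$.

**Proof.** The proof is given in Appendix A.1. □

**Remark on Property 7.** The argument in [1] uses the convergence $\phi_{\mathcal E}(\lambda\beta)\to0$. This convergence is not uniform near $\beta=0$, so taking the supremum requires a further estimate. Our proof includes one.

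### 3.1. Estimation

For $t>0$, the truncated measure and its estimator are [1]

$$\mathrm{UFDM}^t=\sup_{\gamma\in B_t}|\Delta(\gamma)|,\qquad \mathrm{UFDM}^t_n=\sup_{\gamma\in B_t}|\Delta_n(\gamma)|.$$

Put $W=\|X\|+\|Y\|+\|Z\|$, $L=\mathbb EW$ and $\sigma^2=\operatorname{Var}W$. We assume $L>0$, since otherwise $Z=0$ almost surely and both quantities above vanish.

### 3.2. Estimator Convergence

**Theorem 2.** *Suppose that $\mathbb E\|X\|^2$ and $\mathbb E\|Y\|^2$ are finite. For all $n\ge1$, $t>0$ and $\varepsilon>0$,*

$$\Pr\big(|\mathrm{UFDM}^t_n-\mathrm{UFDM}^t|>\varepsilon\big)\le2\Big(\frac{15Lt}{\varepsilon}\Big)^d\exp\Big(-\frac{n\varepsilon^2}{64}\Big)+\frac{\sigma^2}{nL^2}.\tag{3}$$

**Proof.** The proof is given in Appendix A.2. □

**Comparison of the statements.** Theorem 3 of [1] bounds the same probability, for $\varepsilon>1/n$ and some constant $C$, by

$$2\Big(\frac{Ct}{\varepsilon}\Big)^d\exp\Big(-\frac n{18}\Big(\frac\varepsilon2-\frac1n\Big)^2\Big)+\frac{\sigma^2}{nL^2}.\tag{4}$$

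The proof there takes $C=18L$. If $\varepsilon>1/n$, then $|\varepsilon/2-1/n|<\varepsilon/2$, and hence

$$\frac n{18}\Big(\frac\varepsilon2-\frac1n\Big)^2<\frac{n\varepsilon^2}{72}<\frac{n\varepsilon^2}{64}.$$

Thus Equation (3) implies the bound in Equation (4) over its whole range, with $C=15L$.

**Comparison of the proofs.** The earlier proof imports McDiarmid's inequality and a covering bound. The first is usually proved from Hoeffding's lemma and a martingale decomposition, and the second from a volume ratio and a maximal packing. We use Hoeffding's lemma and the volume ratio directly, at the cost of one Gaussian integral in the plane. The martingale and the packing are not needed, nor are the calculations of bounded differences and bias.

Two delicate points of the net argument also disappear. McDiarmid's inequality concerns real variables, whereas $\Delta_n$ is complex, and the bound $(3t/\delta)^d$ on the size of a $\delta$-net cannot hold when $\delta>3t$. Our proof handles complex values and all radii without separate cases.

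## 4. Conclusions

**Results.** The concentration of empirical UFDM follows from one exponential moment and one comparison of volumes. Together with Theorem 1, this recovers the main theoretical result of [1] in full, with better constants and without the restriction $\varepsilon>1/n$.

**Limitations.** We have not optimised the constants. For a fixed distribution, radius and confidence level, Equations (3) and (4) both give an error of order $\sqrt{(\log n)/n}$. Removing the logarithm calls for other methods, such as those of [7].

## Appendix A

### Appendix A.1. Proof of Theorem 1

**Properties 2–4.** Symmetry is immediate from Equation (1). The function $\Delta$ is the difference of the CFs of $P_{X,Y}$ and $P_X\otimes P_Y$. A CF determines its law, which gives Property 3. Substituting the Gaussian CF $e^{-\gamma^T\Sigma\gamma/2}$, where $\Sigma$ is the covariance matrix of $Z$, into Equation (1) gives Property 4.

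**Properties 1 and 8.** As in [1], we use the Cauchy–Schwarz and Pinsker inequalities. Since $\Delta(\alpha,\beta)=\mathbb E\big[e^{i\alpha^TX}(e^{i\beta^TY}-\phi_Y(\beta))\big]$, we have

$$|\Delta(\alpha,\beta)|^2\le\mathbb E\big|e^{i\beta^TY}-\phi_Y(\beta)\big|^2=1-|\phi_Y(\beta)|^2,\tag{A1}$$

which proves Property 1. Pinsker's inequality (Lemma 2.5, [12]) says that, for probability measures $P$ and $Q$, the total mass of $|P-Q|$ is at most $\sqrt{2\,\mathrm{KL}(P\|Q)}$. For $P=P_{X,Y}$ and $Q=P_X\otimes P_Y$, this mass bounds $|\Delta|$, which proves Property 8.

**Properties 5, 6 and 9.** For any matrix $B$ and any $U\perp(X,Y)$, Equation (1) gives

$$\Delta_{X,BY+U}(\alpha,\beta)=\phi_U(\beta)\,\Delta_{X,Y}(\alpha,B^T\beta).\tag{A2}$$

Since $|\phi_U|\le1$, applying a linear map to $Y$ and adding independent noise cannot increase UFDM. By symmetry, the same holds for $X$. Taking the noise to be constant gives Property 6. The operations in Properties 5 and 9 are of this kind, since $(X,\mathcal E)=(X,0)+(0,\mathcal E)$. Each can be undone by an affine map, so equality holds.

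**Property 7.** Equations (A1) and (A2), with $Y=f(X)$, $B=I$ and $U=\lambda\mathcal E$, give

$$\mathrm{UFDM}(X,f(X)+\lambda\mathcal E)\le\sup_\beta\,|\phi_{\mathcal E}(\lambda\beta)|\sqrt{1-|\phi_{f(X)}(\beta)|^2}.$$

Both factors are at most 1. On $\|\beta\|\ge\lambda^{-1/2}$, the first tends to zero uniformly, because the CF of a density vanishes at infinity (the Riemann–Lebesgue lemma). On $\|\beta\|<\lambda^{-1/2}$, the second tends to zero uniformly, because $\phi_{f(X)}$ is continuous and equals 1 at the origin. □

### Appendix A.2. Proof of Theorem 2

Let $w=\phi_n-\phi$, and define

$$F(\gamma)=|w(\alpha,\beta)|+|w(\alpha,0)|+|w(0,\beta)|,\qquad L_n=\frac1n\sum_{j=1}^n\big(\|Z_j\|+\|X_j\|+\|Y_j\|\big).$$

Numbers in the closed unit disc satisfy $|ab-a'b'|\le|a-a'|+|b-b'|$. Hence $|\Delta_n-\Delta|\le F$, and

$$|\mathrm{UFDM}^t_n-\mathrm{UFDM}^t|\le\sup_{B_t}F.\tag{A3}$$

Moreover, $F(0)=0$. Since $\gamma\mapsto e^{i\gamma^Tz}$ is $\|z\|$-Lipschitz, adding the constants of the three terms shows that $F$ is $(L_n+L)$-Lipschitz.

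**Step 1. An exponential moment.** Fix $\gamma$ and identify $\mathbb C$ with $\mathbb R^2$. For $v\in\mathbb R^2$, the variables $\frac1n\langle v,e^{i\gamma^TZ_j}\rangle$ are independent and bounded in absolute value by $\|v\|/n$. Equation (2) therefore gives $\mathbb Ee^{\langle v,w(\gamma)\rangle}\le e^{\|v\|^2/(2n)}$.

Let $g\sim N(0,I_2)$ be independent of the sample. Then

$$\mathbb Ee^{n|w(\gamma)|^2/4}=\mathbb Ee^{\sqrt{n/2}\,\langle g,w(\gamma)\rangle}\le\mathbb Ee^{\|g\|^2/4}=\int_0^\infty re^{-r^2/4}\,dr=2,$$

where the first equality follows by conditioning on the sample, and the inequality by conditioning on $g$. Now $F(\gamma)/3$ is an average of three values of $|w|$, and $x\mapsto e^{nx^2/4}$ is convex. Thus

$$\mathbb Ee^{nF(\gamma)^2/36}\le2\qquad\text{for every }\gamma\in\mathbb R^d.\tag{A4}$$

**Step 2. Integration over frequencies.** Put $\delta=\varepsilon/(12L)$ and consider the event

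$$S=\Big\{\sup_{B_t}F>\varepsilon,\ L_n\le2L\Big\}.$$

On $S$, the function $F$ is $3L$-Lipschitz, and some $\gamma_0\in B_t$ satisfies $\varepsilon<F(\gamma_0)\le3Lt$. Hence $\delta<t/4$, so the ball $\gamma_0+B_\delta$ lies in $B_{5t/4}$. Throughout this small ball, $F>\varepsilon-3L\delta=3\varepsilon/4$, that is, $nF^2/36>n\varepsilon^2/64$. By Tonelli's theorem and Equation (A4),

$$\Pr(S)\,\mathrm{vol}(B_\delta)\,e^{n\varepsilon^2/64}\le\mathbb E\int_{B_{5t/4}}e^{nF(\gamma)^2/36}\,d\gamma\le2\,\mathrm{vol}(B_{5t/4}).$$

The ratio of the volumes is $(5t/(4\delta))^d=(15Lt/\varepsilon)^d$, so $\Pr(S)$ is at most the first term of the bound in Equation (3). Chebyshev's inequality gives $\Pr(L_n>2L)\le\sigma^2/(nL^2)$. Adding the two probabilities and using Equation (A3) completes the proof. □

## References

1. Daniušis, P.; Juneja, S.; Kuzma, L.; Marcinkevičius, V. Measuring Statistical Dependence via Characteristic Function IPM. *Entropy* **2025**, *27*, 1254.
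2. Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Am. Stat. Assoc.* **1963**, *58*, 13–30.
3. Csörgő, S. Testing for independence by the empirical characteristic function. *J. Multivar. Anal.* **1985**, *16*, 290–299.
4. Székely, G.J.; Rizzo, M.L.; Bakirov, N.K. Measuring and testing dependence by correlation of distances. *Ann. Stat.* **2007**, *35*, 2769–2794.
5. Rahimi, A.; Recht, B. Random features for large-scale kernel machines. In *Advances in Neural Information Processing Systems 20*, 2007.
6. Sutherland, D.J.; Schneider, J. On the error of random Fourier features. In *Proceedings of the 31st Conference on Uncertainty in Artificial Intelligence*, 2015; arXiv:1506.02785.
7. Sriperumbudur, B.K.; Szabó, Z. Optimal rates for random Fourier features. In *Advances in Neural Information Processing Systems 28*, 2015; arXiv:1506.02155.
8. Garsia, A.M.; Rodemich, E.; Rumsey, H. A real variable lemma and the continuity of paths of some Gaussian processes. *Indiana Univ. Math. J.* **1970**, *20*, 565–578.
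9. Alquier, P. User-friendly introduction to PAC-Bayes bounds. *Found. Trends Mach. Learn.* **2024**, *17*, 174–303.
10. Blum, A.; Kalai, A. Universal portfolios with and without transaction costs. *Mach. Learn.* **1999**, *35*, 193–205.
11. Hsu, D.; Kakade, S.M.; Zhang, T. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* **2012**, *17*, no. 52; arXiv:1110.2842.
12. Tsybakov, A.B. *Introduction to Nonparametric Estimation*; Springer: New York, NY, USA, 2009.
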